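# A Short Proof of Identification From Stochastic Examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Angluin's theorem that a machine drawing examples from an unknown distribution can find, in the limit, a nearest member of a computable list of distributions whenever one exists. We also shorten the proofs of her theorems on the distribution-free case.

## 1 Introduction

Gold [6] proved that even the regular languages cannot be identified in the limit from positive examples, and asked whether a random source of examples might do better. Angluin [1] gave an answer in two parts. If the distribution of examples is unrestricted, random examples are worth exactly as much as coin tosses [1, Theorems 6 and 9]. If it belongs to a uniformly approximately computable list, then the distribution itself can be identified [1, Theorem 15]. Her most general positive result [1, Theorem 17], which we take as the main theorem, allows the source to lie outside the list. The machine must then converge to a nearest member, if there is one.

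Her proof of that theorem has three components. The first is a concentration lemma, proved from a Chernoff bound, an auxiliary inequality, and separate estimates for points of large and small probability. The second shows that the distance between two distributions is computable. The third estimates the least distance from the source to the list, and accepts the first candidate within a shrinking tolerance of the estimate.

Several related results are known when the source is on the list. Cover [5] identified a mean from a countable set by taking the first candidate in a shrinking interval, at a sparse sequence of sample sizes. Leshem [8] gives a computable version with rational tolerances. Vitányi and Chater [10] identify distributions by way of the strong law of large numbers. For sources outside the list, Høgsgaard and Pabbaraju [7] treat a different problem, that of finding a listed language of greatest probability. They choose the last candidate that beats all its predecessors by a margin, and use Hoeffding's inequality and a union bound. The only earlier proof we know of the main theorem itself is Angluin's.

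Our machine, at stage $n$, reads $n^4$ examples and outputs the index $i$ that minimizes

$$i+n\cdot(\text{estimated distance from the } i\text{th distribution to the source}).$$

The probability theory required is one variance calculation, and both conclusions of the theorem are read off from one inequality. The ingredients are old. Additive complexity penalties are used by Barron and Cover [2], and with minimum distance estimates in the work described by Biau [3]. Summing variances along a subsequence is familiar from proofs of the strong law. Our contribution is to observe that together they prove the whole theorem.

The complete proof consists of Lemma 3 and the proof of Theorem 5. Section 3, which is independent of it, treats the distribution-free theorems. There the ideas are those of Angluin and Pitt [9], and we claim only a shorter arrangement. No result of the cited papers is assumed in any proof.

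## 2 Preliminaries

### 2.1 Targets and presentations

Let $N=\{0,1,2,\ldots\}$, let $\phi_0,\phi_1,\ldots$ be an acceptable numbering of the partial recursive functions, and let $W_i$ be the domain of $\phi_i$. Finite objects, including a pause symbol $*$, are coded as numbers when necessary.

A *target* is a language $L\subseteq N$ or a total function $f:N\to N$. An index $i$ is *correct* if $W_i=L$, or $\phi_i=f$, respectively. A set $S$ *fits* $L$ if $S-\{*\}=L$, and fits $f$ if it is the graph of $f$.

A *presentation* of a target is an infinite sequence whose range fits it. A *distribution* is a probability mass function on a countable set, and it is *admissible* for a target if its support fits the target. For functions, the admissible distributions are those obtained in [1] from complete distributions on $N$. Draws from a distribution are always independent.

### 2.2 Machines and criteria of identification

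An *inductive inference machine* is a Turing machine that from time to time requests an input or outputs a number. A *probabilistic* one may also read a tape of fair coin tosses. A run *converges* to $i$ if its output sequence is finite and ends in $i$, or is infinite and eventually equal to $i$. It *succeeds* if it converges to a correct index.

Let $I$ stand for $EX$ when the targets are functions, and for $TXTEX$ when they are languages. A class of targets belongs to

- $I$, if some deterministic machine succeeds on every presentation of every target in the class;
- $I_{prob(p)}$, if some probabilistic machine succeeds with probability at least $p$ on every such presentation;
- $I_{draw(p)}$, if some deterministic machine succeeds with probability at least $p$ on draws from every distribution admissible for a target in the class.

## 3 Unrestricted distributions

The following statement combines Theorems 6 and 9 of [1]. Like Angluin, we resample a presentation geometrically and extract coins by von Neumann's method [11]. Comparing the two members of a pair removes her search for two reference examples, and lets one argument cover both criteria.

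**Theorem 1** *For $I\in\{EX,TXTEX\}$ and every $p\in[0,1]$, $I_{draw(p)}=I_{prob(p)}$.*

*Proof.* Let $M$ witness that a class is in $I_{draw(p)}$. Given a presentation $x_0,x_1,\ldots$, use coins to choose independent numbers $g_0,g_1,\ldots$, each equal to $k$ with probability $2^{-k-1}$. Run $M$ on $x_{g_0},x_{g_1},\ldots$. These are draws from an admissible distribution, so the run succeeds with probability at least $p$.

Now let $M$ witness that a class is in $I_{prob(p)}$, and let $x_0,x_1,\ldots$ be drawn from an admissible $D$. In the case of languages, first output an index for $\{x_0\}-\{*\}$. Then simulate $M$ on $x_0,x_3,x_6,\ldots$, taking its coins from the pairs $(x_{3k+1},x_{3k+2})$. An increasing pair gives heads, a decreasing pair gives tails, and an equal pair gives nothing. Wait for one more coin before each step of the simulation.

If $D$ is a point mass, the target is the language $\{x_0\}-\{*\}$. No coin ever arrives, and the first output stands. Otherwise, with probability 1, infinitely many coins arrive, and by symmetry they are fair and independent. They are also independent of $x_0,x_3,x_6,\ldots$, which is a presentation with probability 1. Conditioning on this presentation, we get success with probability at least $p$. □

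Angluin combines this with theorems of Pitt [9] to conclude that random examples do not help when a high probability of success is required. We include a proof, condensed from Pitt's method of weighing hypotheses. Its last step is the standard amalgamation of programs [4].

**Corollary 2** *$EX_{draw(p)}=EX$ for $1/2<p\le1$, and $TXTEX_{draw(p)}=TXTEX$ for $2/3<p\le1$.*

*Proof.* Let $\theta$ be $1/2$ for functions and $2/3$ for languages. Since $I\subseteq I_{prob(p)}$ trivially, by Theorem 1 it suffices to make deterministic a probabilistic machine $M$ that succeeds with probability at least $p>\theta$.

Fix a presentation of a target in the class. For $k\le t$, let $w_t(i,k)$ be the probability that the latest output of $M$ is $i$ at each of the times $k,\ldots,t$. This is a rational number computable from the first $t$ inputs. As $t$ grows it decreases to a limit $w(i,k)$. As $k$ grows, $w(i,k)$ increases to the probability that $M$ converges to $i$.

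A *claim* consists of a number $k$ and finitely many distinct indices $i$ with positive rational weights $q(i)$ of total greater than $\theta$. It is *true* if $q(i)\le w(i,k)$ for each of its indices. A true claim exists because $p>\theta$. List all claims effectively. At stage $t$, select the first one for which $k>t$ or all the inequalities $q(i)\le w_t(i,k)$ hold. True claims always pass, and each false claim eventually fails forever, so the selection converges to the first true claim. Its incorrect indices have total weight at most $1-p<1-\theta$.

For a language $L$, the incorrect indices therefore weigh less than $1/3$ and the correct ones more than $1/3$. Hence $x\in L$ exactly when the indices $i$ with $x\in W_i$ weigh more than $1/3$. At each stage, output an index for the set so enumerated, computed from the selected claim alone.

For a function $f$, the incorrect indices weigh less than $1/2$, so some index is correct. At stage $t$, discard those indices of the selected claim that contradict one of the first $t$ inputs within $t$ steps of computation. The remaining set converges to one that contains a correct index and no index that ever returns a wrong value. Output a program, computed from the remaining set alone, that runs its members in parallel and returns the first answer. □

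## 4 Identifying or approaching listed distributions

### 4.1 Motivation: A price on indices

Suppose the real numbers $d_0,d_1,\ldots$ attain their infimum, first at the index $k$. For large $n$, the index $k$ minimizes $i+nd_i$ with a lead of at least 1. Every later index pays at least 1 more in the first term, and each of the finitely many earlier ones pays unboundedly more in the second.

Errors smaller than $1/2$ in these scores are therefore harmless, however closely the later $d_i$ crowd around $d_k$. So we need only estimate the $d_i$ to within $o(1/n)$ at stage $n$. A crude estimate will do, since we may draw as many examples as we like.

### 4.2 Computability and criteria

From now on all distributions are on $N$. Write $\|u\|=\sup_x|u(x)|$, so that $\|D-D'\|$ is the distance $d_*(D,D')$ of [1]. A sequence $\Delta=D_0,D_1,\ldots$ of distributions is *uniformly approximately computable* if some total recursive, rational-valued function $C$ satisfies

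$$|C(i,x,\epsilon)-D_i(x)|\le\epsilon$$

for all $i,x\in N$ and all rational $\epsilon>0$.

Let $D$ be any distribution, computable or not, and put $d_i=\|D_i-D\|$. We call $D$ *finitely approachable* by $\Delta$ if $\inf_i d_i$ is attained. A machine reading draws from $D$

- *EX-identifies* $D$ if, with probability 1, it converges to some $k$ with $D_k=D$;
- *EX-approaches* $D$ if, with probability 1, it converges to some $k$ with $d_k=\inf_i d_i$;
- *$\Delta$-approaches* $D$ if, with probability 1, it outputs an infinite sequence $j_1,j_2,\ldots$ with $d_{j_n}\to\inf_i d_i$.

### 4.3 The empirical distribution

For $n\ge1$, let $F_n(x)$ be the fraction of the first $n^4$ draws that equal $x$.

**Lemma 3** *For every distribution $D$, with probability 1, $n\|F_n-D\|\to0$.*

*Proof.* $F_n(x)$ has mean $D(x)$ and variance at most $D(x)/n^4$. Since $\|u\|^2\le\sum_xu(x)^2$,

$$\mathrm{E}\sum_{n\ge1}n^2\|F_n-D\|^2\;\le\;\sum_{n\ge1}n^2\sum_x\frac{D(x)}{n^4}\;=\;\sum_{n\ge1}\frac1{n^2}\;<\;\infty .$$

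So with probability 1 the series on the left converges, and its terms tend to 0. □

### 4.4 Finding the source

When $D$ is on the list, no distances need be computed at all. We record the resulting proof of [1, Theorem 15], although the main theorem includes this case and does not depend on it.

**Theorem 4** *If $\Delta$ is uniformly approximately computable, some inductive inference machine EX-identifies every member of $\Delta$.*

*Proof.* At stage $n\ge1$, output the least $i\le n$, if any, such that

$$|C(i,x,1/n)-F_n(x)|\le2/n\quad\text{for all }x\le n.$$

Suppose the event of Lemma 3 occurs. If $D_i=D$, then $i$ passes this test for all large $n$. If $D_i(x)\ne D(x)$ for some $x$, the left side at that $x$ has a positive limit, so $i$ fails for all large $n$. Hence the outputs converge to the least $i$ with $D_i=D$. □

This also identifies the underlying language. The support of $D_i$ is the set of $x$ with $C(i,x,\epsilon)>\epsilon$ for some rational $\epsilon>0$, so it can be enumerated effectively from $i$.

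### 4.5 Finding a nearest distribution

We now prove the main theorem. The statement includes the assertion about arbitrary $D$ that is made without proof after Theorem 17 of [1].

**Theorem 5** *If $\Delta$ is uniformly approximately computable, there is an inductive inference machine that $\Delta$-approaches every distribution $D$, and EX-approaches $D$ whenever $D$ is finitely approachable by $\Delta$. In particular, it EX-identifies every member of $\Delta$.*

*Proof.* At stage $n\ge1$, put $\epsilon=1/n^2$. For each $i\le n$, the machine tries $t=1,2,\ldots$ until

$$\sum_{x<t}C(i,x,\epsilon/t)\ge1-2\epsilon .$$

This sum is within $\epsilon$ of $\sum_{x<t}D_i(x)$, which tends to 1. So the search halts, and when it does, $\sum_{x\ge t}D_i(x)\le3\epsilon$. Let $Q_{i,n}(x)$ be $C(i,x,\epsilon/t)$ for $x<t$ and 0 otherwise. Then $\|Q_{i,n}-D_i\|\le3/n^2$.

The machine outputs the least index $j_n$ that minimizes, over $i\le n$, the score

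$$i+n\|Q_{i,n}-F_n\| .$$

The scores can be computed exactly, since $Q_{i,n}$ and $F_n$ are finite tables of rational numbers.

By the triangle inequality, the score of each $i$ differs from $i+nd_i$ by at most $3/n+n\|F_n-D\|$. On the event of Lemma 3 this bound is eventually less than $1/2$. Comparing the score of $j_n$ with that of any fixed $k$, we get

$$j_n+nd_{j_n}<k+1+nd_k\qquad\text{for all large }n.\tag{1}$$

Dividing by $n$ gives $\limsup_n d_{j_n}\le d_k$ for every $k$. Thus $d_{j_n}\to\inf_i d_i$.

Now suppose the infimum is attained, first at $k$. Since $d_{j_n}\ge d_k$, inequality (1) gives $j_n\le k$ for all large $n$. Each $j<k$ has $d_j>d_k$, and so is output only finitely often, because $d_{j_n}\to d_k$. Hence $j_n=k$ for all large $n$. □

## 5 Remarks

In the proof of the main theorem, Lemma 3 replaces the Chernoff bound and Lemmas 14 and 18 of [1]. Inequality (1) replaces the estimate of the least distance and the chain of tolerances around it. Of the computability argument in Lemma 13 of [1], only the truncation of a distribution to a finite table remains.

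What we give up is sharpness in an intermediate bound. After $m=n^4$ examples, Lemma 3 gives error $o(m^{-1/4})$, where Angluin's lemma gives $O(\sqrt{(\log m)/m})$. Her theorems assert no rate of convergence, so they are recovered in full. If a guess is wanted after every example, the machine can repeat its last one between stages.

Angluin notes that her argument applies to any approximately computable metric in which the empirical distribution converges at a computable rate independent of $D$. The total variation distance $\sum_x(D_i(x)-D(x))^+$ has no such rate, because $m$ draws cover at most $m$ points and the tail of $D$ may decay arbitrarily slowly. Theorem 5 nevertheless holds for it, by the following modification.

Let $T_n$ be the largest $t$ found at stage $n$, which does not depend on the draws, and form $F_n$ from the first $T_n^2n^4$ examples. The calculation in Lemma 3 then gives $nT_n\|F_n-D\|\to0$ with probability 1. Since $\sum_x|Q_{i,n}(x)-D_i(x)|\le4/n^2$ and $Q_{i,n}$ vanishes from $T_n$ on, the finite sum $\sum_x(Q_{i,n}(x)-F_n(x))^+$ is within

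$$4/n^2+T_n\|F_n-D\|=o(1/n)$$

of the total variation distance between $D_i$ and $D$. With this sum in place of $\|Q_{i,n}-F_n\|$ in the score, inequality (1) and its consequences follow as before.
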